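# Self-Duality and Margin at the Limit Points of the Unconstrained Layer-Peeled Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Lu, Zhang, Deng and Su showed that gradient flow on the unconstrained layer-peeled model approaches KKT points of a minimum-norm separation problem whose global minimizers exhibit neural collapse. We ask how much of neural collapse this first-order guarantee contains. With $K$ balanced classes, we show that self-duality can fail almost completely. There are trajectories that start exactly self-dual, with zero training error, and converge to a direction where the cosine between the classifier matrix and the class-mean matrix is $O(K^{-1/4})$. Along other trajectories, almost every individual classifier becomes nearly orthogonal to its own class mean. In contrast, we prove that every KKT point, in every feature dimension, retains an $\Omega(K^{-2})$ fraction of the neural collapse margin. This bound assumes no symmetry or self-duality, and gradient flow attains it up to a constant factor.

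## 1 Introduction

Neural collapse (Papyan et al., 2020) describes the last layer of a classifier late in training. The features of each class merge, the class means form a simplex equiangular tight frame (ETF), and the classifiers become proportional to the class means. The last property is called self-duality.

Ji et al. (2022) study this phenomenon in the unconstrained layer-peeled model (ULPM), where features are free variables trained with unregularized cross-entropy. Once the loss is below $\log 2$, every limit direction of gradient flow is along a Karush–Kuhn–Tucker (KKT) point of a minimum-norm separation problem. The global minimizers of this problem are neural collapse solutions, and the loss has a benign landscape on each sphere. However, other KKT points exist, and gradient flow can converge to them.

Their example of such a point has four classes. It has collapsed features, is self-dual, and achieves three quarters of the optimal margin. One might therefore hope that every limit direction is approximately self-dual and has nearly optimal margin. We show that both hopes fail, and we find the exact order of the margin that can be guaranteed. Table 1 compares the results, with $\gamma^\star$ denoting the normalized margin of neural collapse.

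| Reference | Points covered | Self-duality | Margin |
|---|---|---|---|
| Ji et al. (2022) | Global minimizers | Exact | $\gamma^\star$ |
| Garrod et al. (2025) | Limits from balanced Hadamard initialization | Exact | $\gamma^\star$ |
| This paper | All KKT points | Worst cosine between $K^{-1}$ and $O(K^{-1/4})$ | Worst value $\Theta(K^{-2})\gamma^\star$ |

*Table 1: Results for the balanced ULPM. The upper bound on the cosine holds for infinitely many $K$.*

### 1.1 Contributions

- We construct gradient flows in eight dimensions that start exactly self-dual and end with nearly orthogonal classifier and class-mean matrices. The cosine decays polynomially in $K$, and faster than polynomial decay is impossible.
- We construct limit directions at which the classwise self-duality distance used in the experiments of Ji et al. tends to $\sqrt2$, its value for orthogonal vectors.
- We prove that the worst margin over all KKT points is $\Theta(K^{-2})\gamma^\star$. The lower bound also covers feature dimensions too small to contain a simplex ETF.

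### 1.2 Related Works

**Implicit Bias of Gradient Descent:** Lyu and Li (2020) proved convergence to KKT directions for homogeneous models. Vardi et al. (2022) showed that, in several architectures, these directions need not maximize the margin even locally. We quantify the possible loss of margin in the ULPM.

**Geometry of Unconstrained Features:** Zhu et al. (2021) established a benign landscape for the regularized model. Thrampoulidis et al. (2022) described the optimal geometry under class imbalance, where classifiers and class means are no longer aligned. Jiang et al. (2024) studied global optima with unit-norm vectors and more classes than dimensions. Our classes are balanced and our norms are free.

## 2 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $t_+=\max(t,0)$. All constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute.

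### 2.1 Preliminaries

There are $K\ge2$ classes with $n$ samples each. The classifiers $w_k\in\mathbb R^d$ are the rows of $W$, and the features $h_{k,i}\in\mathbb R^d$ are the columns of $H$. Let $\bar h_k$ be the mean of class $k$, let $\bar h$ be the global mean, and put $\mu_k=\bar h_k-\bar h$. The relevant neural collapse conditions are:

- **(NC1) Variability collapse:** $h_{k,i}=\bar h_k$ for all $k,i$.
- **(NC2) Simplex ETF:** the class means have equal norms and pairwise cosines $-1/(K-1)$.
- **(NC3) Self-duality:** $w_k=C\bar h_k$ for all $k$, with a common $C>0$.

We measure (NC3) by the *global alignment* and the *classwise alignment*,

$$
\mathcal A=\frac{\sum_k\langle w_k,\mu_k\rangle}{(\sum_k\|w_k\|^2)^{1/2}(\sum_k\|\mu_k\|^2)^{1/2}},
\qquad
\mathcal B=\frac1K\sum_k|\cos(w_k,\mu_k)|.
$$

Papyan et al. compare the two matrices after normalizing each, and the resulting distance is $\sqrt{2-2\mathcal A}$. Ji et al. average the distance between $w_k/\|w_k\|$ and $\mu_k/\|\mu_k\|$. That average differs from $\sqrt2$ by at most $\sqrt2\,\mathcal B$.

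### 2.2 Problem Setup

Write $\theta=(W,H)$. The ULPM is trained by the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$, where

$$
\mathcal L(\theta)=\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-\langle h_{k,i},\,w_k-w_j\rangle}\Big).
$$

The normalized margin is

$$
\gamma(\theta)=\|\theta\|^{-2}\min_{k,\,i,\,j\ne k}\langle h_{k,i},w_k-w_j\rangle ,
$$

and the minimum-norm separation problem is

$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad\langle h_{k,i},w_k-w_j\rangle\ge1\quad\text{for all }k,\ i,\ j\ne k. \tag{2.1}
$$

A *limit direction* is a limit point, as $t\to\infty$, of $\theta(t)/\|\theta(t)\|$ along a gradient flow whose loss is below $\log2$ at some time.

**Theorem 2.1** (Ji et al., 2022, Theorems 3.1 and 3.2; see also Lyu and Li, 2020). Every $\theta\neq0$ satisfies

$$\gamma(\theta)\le\gamma^\star:=\frac1{2(K-1)\sqrt n},$$

with equality exactly at neural collapse solutions with $\|W\|=\|H\|$. Every limit direction is a positive multiple of a KKT point of (2.1).

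## 3 Main Results

Section 3.1 shows that limit directions can be far from self-dual. Section 3.2 shows that their margin nevertheless obeys a universal bound. The proofs are in Appendices A–C.

### 3.1 Failure of Self-Duality

We begin with two elementary consequences of the KKT conditions.

**Proposition 3.1.** Every KKT point of (2.1) satisfies (NC1) and $\mathcal A\ge1/K$.

Exact self-duality is not such a consequence.

**Example 3.1 (A Motivating Example).** Let $K=5$, $n=1$, $d=3$ and $t=(5/4)^{1/4}$. Four base classes have $h\in\{\pm e_1,\pm e_2\}$ and $w=h-(t/5)e_3$. The apex class has $h=e_3/t$ and $w=(4t/5)e_3$.

Assign multiplier $1/2$ to the constraint of each base sample against each adjacent base class. Assign $1/(4t^2)$ to each constraint of the apex sample, and zero to the rest. Substitution into (A.1)–(A.3) shows that this square pyramid is a KKT point. The apex pushes the base classifiers downward without moving their features, so (NC3) fails.

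With many classes, this kind of one-sided interaction can determine the whole geometry.

**Theorem 3.1 (Gradient flow can destroy self-duality).** Let $N\ge2$ be an integer, $M=N^2+2$ and $K=M^2+4M$. For every $n\ge1$ and $d\ge8$, there is an initialization that satisfies (NC1) and (NC3), has classifiers of equal norm, and has loss below $\log2$, from which gradient flow converges in direction to a point with

$$\mathcal A=O(K^{-1/4}).$$

**Remark 3.1.** In this limit, all but an $O(K^{-1/2})$ fraction of $\|H\|^2$ lies on $O(\sqrt K)$ classes. All but the same order of fraction of $\|W\|^2$ lies on the other classes.

In Theorem 3.1 each $w_k$ remains parallel to $\mu_k$, so the classwise alignment does not detect the failure. A second construction makes the individual angles fail.

**Theorem 3.2 (Classwise orthogonality).** Let $N$ be a sufficiently large integer and $K=4N^6+2N^4$. For every $n\ge1$ and $d\ge N^6+3$, there is an initialization with loss below $\log2$ all of whose limit directions satisfy

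$$\mathcal B=O(K^{-1/6}).$$

The same bound holds with the uncentered means $\bar h_k$ in place of $\mu_k$.

**Remark 3.2.** Both theorems allow $d\ge K$. Their initializations lie in proper invariant subspaces, so they are consistent with the landscape theorem of Ji et al. They show that the hypothesis of Theorem 2.1 implies no lower bound on either alignment that is uniform in $K$.

### 3.2 The Worst Margin of a First-Order Stationary Point

By Section 3.1, a KKT point may consist of two very different configurations, one of classifiers and one of features, with widely varying norms. A margin bound for all KKT points therefore cannot rely on self-duality. Our next result needs no structural assumption.

**Theorem 3.3 (Sharp worst-case margin).** There are absolute constants $C_0,c_0>0$ such that, for all $K\ge2$, $n$ and $d$, every KKT point of (2.1) satisfies

$$
\max_k\|w_k\|\le C_0\,n^{1/4}K,\qquad
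\max_{k,i}\|h_{k,i}\|\le C_0\,n^{-1/4}K,\qquad
\gamma\ge\frac{c_0}{K^2}\,\gamma^\star .
$$

Conversely, for all $K\ge3$, $n\ge1$ and $d\ge2$, some limit direction has

$$
\gamma=\frac{K-1}{K}\Big(1-\cos\frac{2\pi}K\Big)\gamma^\star\le\frac{2\pi^2}{K^2}\,\gamma^\star .
$$

**Remark 3.3.** The converse comes from a regular polygon, and the work lies in the lower bound. We view the KKT multipliers as edge weights of a directed graph on the classes. Stationarity in $W$ limits the weight on edges between nearby classifiers. Stationarity in $H$, tested against convex functions, limits the weight on long edges. The total weight leaving a class is the squared norm of its feature, so these estimates bound the features in terms of the classifiers. A level-set argument then bounds the classifiers.

When $d<K-1$, no simplex ETF exists, but Theorem 3.3 still applies. In the plane it gives a constant-factor guarantee.

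**Corollary 3.1.** For $d=2$, the margin of every limit direction is within an absolute constant factor of the largest margin attainable with $d=2$.

## 4 Conclusion and Discussion

### 4.1 Conclusion

Convergence to a KKT point of the ULPM guarantees variability collapse and an $\Omega(K^{-2})$ fraction of the neural collapse margin, and this order cannot be improved. It guarantees no fixed degree of self-duality, even for balanced data and an exactly self-dual initialization. Any stronger convergence theorem must use more about the initialization than small loss.

### 4.2 Relationship with Other Results on Neural Collapse

The closest dynamical result is due to Garrod et al. (2025). They prove convergence to neural collapse from balanced Hadamard initializations with positive singular values, and they discuss low-rank stationary directions. These trajectories remain self-dual, as does the four-class example of Ji et al. Theorem 3.1 shows that gradient flow need not preserve self-duality even approximately.

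The regular polygon is a known configuration. Jiang et al. (2024) show that it is optimal in the plane under unit-norm constraints. Garrod et al. (2026) show that it is optimal in a deep model as the depth tends to infinity, among positive semidefinite logit matrices with collapsed features of equal norm. Those results concern global optima. Theorem 3.3 covers every KKT point, including those of Theorem 3.1, whose logit matrices have trace negligible compared with their nuclear norm. We are not aware of a published quantitative lower bound on the margin of arbitrary KKT points of (2.1).

## A Elements of Optimization

### A.1 The KKT Conditions

**Reduction to $n=1$.** At a KKT point, each $h_{k,i}$ satisfies the optimality conditions of the strictly convex problem

$$\min_h\ \tfrac12\|h\|^2\quad\text{s.t.}\quad\langle h,w_k-w_j\rangle\ge1\quad(j\ne k).$$

This problem does not depend on $i$, so (NC1) holds. Jiang et al. (2024) use a similar observation for global optima on the sphere.

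Replace $(w_k,\bar h_k)$ by $(n^{-1/4}w_k,n^{1/4}\bar h_k)$, and the multipliers $\lambda_{k,i,j}$ by $p_{kj}=n^{-1/2}\sum_i\lambda_{k,i,j}$. The result is a KKT point for $n=1$ with the same $\mathcal A$, $\mathcal B$ and $\gamma/\gamma^\star$.

The same substitution identifies gradient flows satisfying (NC1) with gradient flows for $n=1$, up to a factor $\sqrt n$ in time and a factor $n$ in the loss. Our constructions allow arbitrarily small initial loss. We may therefore assume $n=1$ from now on.

**Basic identities.** Set $p_{kk}=0$ and $\tau_k=\sum_jp_{kj}$. The KKT conditions say that $p_{kj}\ge0$ and

$$h_k=\sum_jp_{kj}(w_k-w_j),\tag{A.1}$$

$$w_k=\tau_kh_k-\sum_jp_{jk}h_j,\tag{A.2}$$

$$\langle h_k,w_k-w_j\rangle\ge1\quad(j\ne k),\quad\text{with equality if }p_{kj}>0.\tag{A.3}$$

Write $x_k=\|w_k\|$, $y_k=\|h_k\|$ and $z_k=\langle w_k,h_k\rangle$. Pair (A.1) with $h_k$, sum (A.2) over $k$, and sum (A.3) over $j$. These steps give, in turn,

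$$\tau_k=y_k^2,\qquad\sum_kw_k=0,\qquad z_k\ge1-1/K.\tag{A.4}$$

Equations (A.2) and (A.1) also give

$$\sum_kw_kw_k^\top=\sum_{k,j}p_{kj}(w_k-w_j)h_k^\top=\sum_kh_kh_k^\top.\tag{A.5}$$

Since $h_k\ne0$, some constraint is active. Hence

$$R:=\sum_kx_k^2=\sum_ky_k^2,\qquad\gamma/\gamma^\star=(K-1)/R.\tag{A.6}$$

### A.2 Symmetric Trajectories

We use the standard restriction to a subspace fixed by symmetries. Label the classes by a finite set $\mathcal U\subset\mathbb R^d$ that is invariant under a finite group $\Gamma$ of orthogonal maps, and put

$$V=\{\theta:\ w_{Tu}=Tw_u,\ h_{Tu}=Th_u\ \text{ for all }T\in\Gamma,\ u\in\mathcal U\}.$$

This is the fixed space of a group of linear isometries preserving $\mathcal L$, so gradient flow preserves $V$. A point of $V$ is specified by $(w_u,h_u)$ for one label $u$ in each orbit. The only restriction is that both vectors be fixed by the stabilizer of $u$.

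Additional feature coordinates initialized at zero remain zero. It thus suffices to construct each example in its smallest stated dimension.

**Lemma A.1.** Suppose $\gamma$ is positive somewhere on $V$. Let $U$ be a neighborhood of the set of maximizers of $\gamma$ on the unit sphere of $V$. Then there are initializations in $V$, with arbitrarily small loss, all of whose limit directions lie in $U$.

*Proof.* We recall the monotonicity argument of Lyu and Li (2020). When $\mathcal L<\log2$, put $\psi=-\log(e^{\mathcal L}-1)>0$. Every gap $\langle h_k,w_k-w_j\rangle$ is at least $\psi$, so $\gamma\ge\psi/\|\theta\|^2$.

Let $\mathcal L_k$ be the loss of sample $k$. Its softmax probabilities on the wrong classes sum to $1-e^{-\mathcal L_k}$. Since the gaps are homogeneous of degree two,

$$\langle\theta,\dot\theta\rangle\ge2\psi\sum_k(1-e^{-\mathcal L_k})\ge2\psi(1-e^{-\mathcal L}).$$

It follows that

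$$\dot\psi=\frac{\|\dot\theta\|^2}{1-e^{-\mathcal L}}\ge\frac{\langle\theta,\dot\theta\rangle^2}{\|\theta\|^2(1-e^{-\mathcal L})}\ge\psi\,\frac d{dt}\log\|\theta\|^2.$$

Thus $\psi/\|\theta\|^2$ is nondecreasing.

Start from $\rho\theta^*$, where $\theta^*$ is a unit maximizer. As $\rho\to\infty$, the initial loss tends to zero and the initial value of $\psi/\|\theta\|^2$ tends to $\gamma(\theta^*)$. Every limit direction lies in $V$ and has margin at least this initial value. By compactness, all of them lie in $U$ when $\rho$ is large. ∎

## B Omitted Proofs from Section 3.1

**Proof of Proposition 3.1.** Appendix A.1 proves (NC1). Let $Z=WH$. By (A.5), $ZZ^\top=(WW^\top)^2$, so $\|Z\|_*=R$.

The $k$-th column $Z_k$ has sum zero and entries at most $z_k$. Hence $z_k\mathbf 1-Z_k$ is nonnegative with sum $Kz_k$, and its projection onto $\mathbf 1^\perp$ is $-Z_k$. This gives $\|Z_k\|\le Kz_k$, and so

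$$R=\|Z\|_*\le\sum_k\|Z_k\|\le K\sum_kz_k.$$

The numerator of $\mathcal A$ equals $\sum_kz_k$ because $\sum_kw_k=0$. Its denominator is at most $R$. ∎

**Proof of Theorem 3.1.**

*Step 1: the classes.* We use the lattice familiar from the geometric proof of the four-square theorem,

$$\Lambda=\{(a,\ b,\ Na-b,\ a+Nb):a,b\in\mathbb Z_M\}\subset\mathbb Z_M^4.$$

The squares of these coordinates sum to $(N^2+2)(a^2+b^2)\equiv0\pmod M$. Therefore every nonzero $v\in\Lambda$, represented with $|v_l|\le M/2$, has $\sum_lv_l^2\ge M$.

Identify $\mathbb R^8$ with $\mathbb C^4$ and put $\omega=e^{2\pi\mathrm i/M}$. Take $M^2$ *torus labels*

$$u_v=\tfrac12(\omega^{v_1},\omega^{v_2},\omega^{v_3},\omega^{v_4}),\qquad v\in\Lambda,$$

and $4M$ *polygon labels* $\omega^ae_l$, where $a\in\mathbb Z_M$ and $1\le l\le4$. All labels are unit vectors.

Let $1-\kappa_0$ be the largest inner product between distinct torus labels. Since $1-\cos(2\pi s)\ge8s^2$ for $|s|\le1/2$, we have $\kappa_0\ge2/M$. The largest inner product between distinct polygon labels is $1-\kappa$, where $\kappa=1-\cos(2\pi/M)\asymp M^{-2}$. Each label has largest inner product exactly $1/2$ with the labels of the other type, because each coordinate map $\Lambda\to\mathbb Z_M$ is onto.

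*Step 2: the invariant subspace.* Using $N^2+1\equiv-1$, one checks that $\Lambda$ is preserved by

$$v\mapsto(-v_2,v_1,-v_4,v_3)\qquad\text{and}\qquad v\mapsto(v_3,-v_4,-v_1,v_2).$$

Let $\Gamma$ be generated by the diagonal maps $D_v=\operatorname{diag}(\omega^{v_1},\dots,\omega^{v_4})$ for $v\in\Lambda$, together with

$$T_1\zeta=(\bar\zeta_2,\zeta_1,\bar\zeta_4,\zeta_3),\qquad T_2\zeta=(\zeta_3,\bar\zeta_4,\bar\zeta_1,\zeta_2).$$

The two types of labels are two orbits of $\Gamma$. The vectors fixed by both $T_1$ and $T_2$ form the line $\mathbb Ru_0$. The vectors fixed by both $D_{(0,1,-1,N)}$ and the conjugation $T_1^2$ form the line $\mathbb Re_1$. Thus $V$ consists of the points

$$(w_u,h_u)=(xu,\,yu)\ \text{ on torus labels},\qquad(w_u,h_u)=(x'u,\,y'u)\ \text{ on polygon labels}.$$

Let $\mathcal F$ be the set of feasible points of (2.1) in $V$ with $x,y,x',y'>0$. It is described by

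$$\kappa_0xy\ge1,\qquad\kappa x'y'\ge1,\qquad y(x-x'/2)\ge1,\qquad y'(x'-x/2)\ge1.\tag{B.1}$$

Each condition bounds $y$ or $y'$ below by the reciprocal of a positive linear form. Hence $\mathcal F$ is convex.

*Step 3: the limit of the flow.* Start from $x=y=x'=y'=\rho$. This point is self-dual, its classifiers have equal norm, and its loss tends to zero as $\rho\to\infty$. Fix $\rho$ large.

The margin stays positive along the flow, so $xy$ and $x'y'$ never vanish. All four coordinates therefore stay positive. By Theorem 2.1, every limit direction is along a KKT point $\theta\in\mathcal F$.

For any $\theta'\in\mathcal F$, the segment from $\theta$ to $\theta'$ is feasible. Every active constraint thus has nonnegative derivative in the direction $\theta'-\theta$. The KKT conditions give $\langle\theta,\theta'-\theta\rangle\ge0$. Hence $\theta$ is the unique point of minimum norm in $\mathcal F$, and the flow converges to its direction.

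*Step 4: the alignment.* Write $\|\theta\|^2=P+Q$, where

$$P=M^2x^2+4My'^2,\qquad Q=M^2y^2+4Mx'^2.$$

On $\mathcal F$ we have $xy'\ge x'y'/2\ge1/(2\kappa)$. Therefore

$$P\ge4M^{3/2}xy'\ge P_0:=2M^{3/2}/\kappa\asymp M^{7/2}.$$

Let $t>0$ satisfy $t^2=4/(\kappa\sqrt M)\asymp M^{3/2}$, and consider

$$x=\frac t2+\frac tM,\qquad y=\frac Mt,\qquad x'=t,\qquad y'=\frac1{\kappa t}.$$

This point satisfies (B.1), since $\kappa_0\ge2/M$, $M\ge6$ and $\kappa\le1/2$. It has

$$P=\tfrac12P_0\big((1+2/M)^2+1\big),\qquad Q=M^4/t^2+4Mt^2=O(P_0/M).$$

The minimizer consequently satisfies $P+Q\le P_0(1+O(1/M))$. Since it also satisfies $P\ge P_0$, it has $Q=O(P/M)$.

The global feature mean is zero. By (A.6) and Cauchy–Schwarz,

$$\mathcal A=\frac{M^2xy+4Mx'y'}{(P+Q)/2}\le\frac{2\sqrt{PQ}}{P+Q}=O(M^{-1/2})=O(K^{-1/4}).$$

The estimate on $Q$ also proves Remark 3.1. ∎

**Proof of Theorem 3.2.**

*Step 1: the classes and the invariant subspace.* Put $M=2N^4$, $m=4N^6$, $\omega=e^{2\pi\mathrm i/M}$ and $\kappa=1-\cos(2\pi/M)\asymp N^{-8}$. Work in $\mathbb C\oplus\mathbb Re\oplus\mathbb R^{N^6}$. Here $e$ is a unit vector, and the last summand has an orthonormal basis $f_l$ indexed by $l\in\mathbb Z_{N^6}$.

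There are $M$ *rim labels*, the $M$-th roots of unity $\zeta\in\mathbb C$. There are $m$ *cap labels* $\zeta+f$, where $\zeta\in\{\pm\omega^l\}$ and $f\in\{\pm f_l\}$ for a common $l$. These are well defined because $\omega^{N^4}=-1$.

Let $\Gamma$ fix $e$ and be generated by the following maps:

- the rotation $\zeta\mapsto\omega\zeta$, $f_l\mapsto f_{l+1}$;
- the reflection $\zeta\mapsto\bar\zeta$, $f_l\mapsto f_{-l}$;
- the sign change of $\mathbb C$, and the sign change of each individual $f_l$.

The rim and the cap are two orbits. The stabilizer of the rim label $1$ fixes exactly $\operatorname{span}(1,e)$. That of the cap label $1+f_0$ fixes exactly $\operatorname{span}(1,e,f_0)$. Thus $V$ is parametrized by ten real numbers:

$$
\begin{aligned}
\text{cap:}&\quad w=x\zeta+uf-ce, && h=y\zeta+vf-ge,\\
\text{rim:}&\quad w=x'\zeta+c'e, && h=y'\zeta+g'e.
\end{aligned}
$$

The constraints of (2.1) become

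$$2xy\ge1,\qquad uv\ge1,\qquad\kappa x'y'\ge1,\qquad xy+uv+g(c+c')\ge1+|yx'|,\tag{B.2}$$

$$x'y'+g'(c+c')\ge1+|xy'|.\tag{B.3}$$

The first two conditions compare the label $\zeta+f_l$ with $-\zeta+f_l$ and with $\zeta+f_{l+N^4}$. They imply all other constraints between cap classes.

*Step 2: the minimum-norm points.* Omit (B.3) for now, and take any minimizer of

$$\|\theta\|^2=m(x^2+y^2+u^2+v^2+c^2+g^2)+M(x'^2+y'^2+c'^2+g'^2)$$

subject to (B.2). Changing the sign of $(x,y)$ or of $(x',y')$ affects neither the constraints nor the cosines. We may thus assume that these four coordinates are positive. Minimality gives $g'=0$ and $y'=1/(\kappa x')$.

Put $\beta=\sqrt{M/(m+M)}\asymp1/N$ and $\lambda=g(c+c')$. Then

$$m(g^2+c^2)+Mc'^2\ge mg^2+m\beta^2(c+c')^2\ge2m\beta|\lambda|.$$

Equality is attainable for each $\lambda$, and it implies $g^2=\beta|\lambda|$ and $|c|=\beta|g|$. Similarly, the least value of $m(u^2+v^2)$ for a given product $uv\ge1$ is $2muv$.

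The last constraint in (B.2) depends on $uv$ and $\lambda$ only through their sum. Since $\beta<1$, increasing $\lambda$ costs less than increasing $uv$. The minimizer therefore has $u=v=\pm1$ and $\lambda=y(x'-x)_+$.

After subtracting the constant $2m+2M/\kappa$, we find that $(x,y,x')$ minimizes

$$E=m\big(x^2+y^2+2\beta y(x'-x)_+\big)+M\Big(x'-\frac1{\kappa x'}\Big)^2$$

subject to $2xy\ge1$. The choice $x=N$, $y=1/(2N)$, $x'=\kappa^{-1/2}$ gives $E=O(N^8)$. At the minimizer, it follows that

$$x=O(N),\qquad|x'-\kappa^{-1/2}|\le\Big|x'-\frac1{\kappa x'}\Big|=O(N^2),\qquad\beta y(x'-x)_+=O(N^2).$$

For large $N$ we get $x'-x\asymp N^4$, and hence $y=O(1/N)$. Together with $2xy\ge1$, this yields

$$x\asymp N,\qquad y\asymp1/N,\qquad|g|\asymp N,\qquad|c|\asymp1.$$

Moreover $y'(x'-x)\asymp N^8$, so (B.3) holds. These minimizers are therefore exactly the minimum-norm feasible points in $V$. Their directions are the maximizers of $\gamma$ on the unit sphere of $V$.

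*Step 3: the alignment.* The global feature mean is $-(1-\beta^2)ge$. A cap class thus has $\mu=y\zeta+vf-\beta^2ge$, and

$$|\cos(w,\mu)|\le\frac{xy+1+\beta^2|gc|}{x}=O(1/N),\qquad|\cos(w,h)|\le\frac{xy+1+|gc|}{x|g|}=O(1/N).$$

The rim contains an $O(N^{-2})$ fraction of the classes. Hence both the centered and the uncentered classwise alignment are $O(1/N)=O(K^{-1/6})$ at every maximizer.

All vectors involved are nonzero, so these bounds hold with doubled constants on a neighborhood of the maximizers. Lemma A.1 completes the proof. ∎

## C Omitted Proofs from Section 3.2

Fix a KKT point with $n=1$, and use the notation of Appendix A.1. Put

$$X=\max_kx_k,\qquad Y=\max_ky_k,\qquad\ell_a=\sum_jp_{aj}\|w_j-w_a\|.$$

The first lemma bounds $\ell_a$ from below, and the second provides upper bounds.

**Lemma C.1.** Every class $a$ satisfies $\ell_a\ge y_a^4/(2KX)$.

*Proof.* Fix $r>0$ and let $S=\{j:\|w_j-w_a\|\le r\}$. For each $k$, choose $\sigma(k)\in S$ maximizing $\langle h_k,w_j\rangle$ over $j\in S$. By (A.3), $\sigma(k)=k$ whenever $k\in S$.

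Pair (A.2) with $w_{\sigma(k)}-w_a$ and sum over $k$:

$$\sum_k\langle w_k,w_{\sigma(k)}-w_a\rangle=\sum_{k,j}p_{kj}\langle h_k,w_{\sigma(k)}-w_{\sigma(j)}\rangle.$$

The left side is at most $KXr$. Every term on the right is nonnegative, and the term with $k=a$ and $j\in S$ equals $p_{aj}$. Thus $\sum_{j\in S}p_{aj}\le KXr$. Since $\sum_jp_{aj}=y_a^2$,

$$\ell_a=\int_0^\infty\sum_{j:\,\|w_j-w_a\|>r}p_{aj}\,dr\ge\int_0^\infty(y_a^2-KXr)_+\,dr=\frac{y_a^4}{2KX}.\qquad∎$$

**Lemma C.2.** Given weights $s_k\ge0$, put $b_k=\sum_js_jp_{jk}-s_k\tau_k$. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, and let $g_k$ be a subgradient of $\varphi$ at $w_k$. Suppose that, for some class $a$ and some $\varepsilon\ge0$,

$$\varphi(w)\ge\varphi(w_a)+\langle g_a,w-w_a\rangle+\varepsilon\|w-w_a\|\qquad\text{for all }w.$$

Then

$$\varepsilon s_a\ell_a\le\sum_kb_k\varphi(w_k)+\sum_ks_k\langle g_k,h_k\rangle.$$

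*Proof.* By (A.1), the right side equals

$$\sum_{k,j}s_kp_{kj}\big(\varphi(w_j)-\varphi(w_k)-\langle g_k,w_j-w_k\rangle\big).$$

All terms are nonnegative, and those with $k=a$ sum to at least $\varepsilon s_a\ell_a$. ∎

We apply Lemma C.2 with two different choices of weights.

**Lemma C.3.** $Y^5\le6K^2X^3$.

*Proof.* Take $s_k=y_k$. By (A.2),

$$\sum_jp_{jk}y_j\ge\|\tau_kh_k-w_k\|\ge\tau_ky_k-X,$$

so $b_k\ge-X$. Since $\sum_kb_k=0$, we have $\sum_k(b_k)_+\le KX$.

Choose $a$ with $y_a=Y$. Apply Lemma C.2 with $\varphi(w)=\|w-w_a\|$, $g_a=0$ and $\varepsilon=1$. Here $0\le\varphi(w_k)\le2X$ and $\|g_k\|\le1$. Using (A.6), we obtain

$$Y\ell_a\le2KX^2+\sum_ky_k^2\le3KX^2.$$

Now apply Lemma C.1. ∎

Lemma C.3 suffices unless some classifier is much longer than every feature. We treat that case by a level-set argument in the style of De Giorgi.

**Lemma C.4.** If $X\ge4Y$, then $X^2\le2^{37}K^2$.

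*Proof.* *Step 1: the weights.* Take $s_k=z_k-1+1/K$, which lies in $[0,z_k]$ by (A.4). Whenever $p_{jk}>0$, (A.3) gives $\langle h_j,w_k\rangle=z_j-1$. Pairing (A.2) with $w_k$ therefore gives

$$x_k^2=\tau_kz_k-\sum_jp_{jk}(z_j-1).$$

Since $\tau_k=y_k^2$ and $\sum_jp_{jk}\le\sum_j\tau_j\le KY^2$, it follows that

$$b_k=y_k^2-x_k^2+\frac1K\Big(\sum_jp_{jk}-\tau_k\Big)\le2Y^2-x_k^2.$$

In particular,

$$b_k\le-X^2/8\qquad\text{whenever }x_k\ge X/2.\tag{C.1}$$

*Step 2: the scale.* For $\delta>0$, let $m(\delta)$ be the number of classes with $x_k>(1-\delta)X$. Then $1\le m(\delta)\le K$. Let $\eta$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$m(\eta^2/8)>2^{-7}m(\eta^2/2).$$

Such a number exists, since otherwise $m$ would eventually fall below $1$. Put $\delta=\eta^2/8\le1/8$. The inequality holds at $\eta$ and fails at every larger candidate, so

$$m(\delta)>2^{-7}m(4\delta),\qquad1\le m(4\delta)\le\eta^7K.\tag{C.2}$$

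Among the classes with $x_k>(1-2\delta)X$, choose $a$ with the largest $z_a$.

*Step 3: a lower bound on $z_a$.* Apply Lemma C.2 with $\varepsilon=0$ and

$$\varphi(w)=\big(\|w\|-(1-2\delta)X\big)_+.$$

Take $g_k=w_k/x_k$ where $\varphi(w_k)>0$, and $g_k=0$ elsewhere. In the first case, $s_k\langle g_k,h_k\rangle\le z_k^2/x_k\le2z_a^2/X$. At least $m(\delta)$ classes have $\varphi(w_k)\ge\delta X$. By (C.1),

$$0\le-\frac{m(\delta)\,\delta X^3}8+\frac{2m(2\delta)z_a^2}X.$$

Since $m(2\delta)\le m(4\delta)$, (C.2) gives

$$z_a\ge2^{-7}\eta X^2.\tag{C.3}$$

*Step 4: an upper bound on $z_a$.* Apply Lemma C.2 with $\varepsilon=\delta$, $g_a=w_a/x_a$ and

$$\varphi(w)=\big(\langle g_a,w-w_a\rangle+\delta\|w-w_a\|\big)_+.$$

This function is convex and $2$-Lipschitz, and it satisfies the hypothesis of the lemma.

If $x_k\le(1-4\delta)X$, then the expression in parentheses at $w_k$ is at most $x_k-x_a+2\delta X<0$. These classes have $\varphi(w_k)=0$ and $g_k=0$. Each of the other $m(4\delta)$ classes has $b_k\varphi(w_k)\le0$ by (C.1), and

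$$s_k\langle g_k,h_k\rangle\le2XY^2\le X^3/8.$$

Thus $\delta s_a\ell_a\le\eta^7KX^3/8$. Since $y_a\ge z_a/X$, Lemma C.1 gives $\ell_a\ge z_a^4/(2KX^5)$. Combining the two bounds,

$$s_az_a^4\le2\eta^5K^2X^8.\tag{C.4}$$

*Step 5: conclusion.* If $z_a\ge2$, then $s_a\ge z_a/2$. Inequalities (C.3) and (C.4) then give

$$2^{-35}\eta^5X^{10}\le4\eta^5K^2X^8,$$

which is the claim. If $z_a<2$, then (C.3) and (C.2) give $X^2<2^8/\eta\le2^8K^{1/7}$. ∎

**Proof of Theorem 3.3.** If $X<4Y$, Lemma C.3 gives $Y^2\le384K^2$, and hence $X^2\le6144K^2$. Otherwise Lemma C.4 applies. In both cases,

$$\max(X,Y)^2\le2^{37}K^2.$$

Thus $R\le2^{37}K^3$, and (A.6) gives $\gamma/\gamma^\star\ge2^{-38}K^{-2}$. Undoing the rescaling of Appendix A.1 gives the norm bounds for general $n$.

For the converse, label the classes by the $K$-th roots of unity, and let $\Gamma$ be the dihedral group. Then $V$ consists of the points $w_u=xu$, $h_u=yu$. Start from $x=y=\rho$ with $\rho$ large. By Theorem 2.1, every limit direction is along a KKT point in $V$. Such a point has an active constraint, and it has $|x|=|y|$ by (A.6). Therefore $x^2=(1-\cos(2\pi/K))^{-1}$. Substituting $R=Kx^2$ into (A.6) gives the stated margin. ∎

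**Proof of Corollary 3.1.** By Theorem 3.3, it suffices to show that the best planar margin is at most $32\pi^2K^{-2}\gamma^\star$. This is immediate for $K\le5$, so let $K\ge6$.

The best margin is attained at a minimizer of (2.1). This minimizer is a KKT point, because the radial direction strictly increases every constraint. At least $K/2$ classes satisfy $x_k^2+y_k^2\le r^2:=4R/K$.

By (A.3), the classifiers of these classes are the vertices of a convex polygon, and $\hat h_k=h_k/y_k$ is an outer normal at $w_k$. The polygon has perimeter at most $2\pi r$. The normals go once around the unit circle, so the distances between consecutive normals sum to at most $2\pi$.

For consecutive vertices $j$ and $k$, (A.3) gives

$$\|\hat h_k-\hat h_j\|\,\|w_k-w_j\|\ge\langle\hat h_k-\hat h_j,\,w_k-w_j\rangle\ge2/r.$$

Sum the square roots around the polygon and apply Cauchy–Schwarz. This yields $(K/2)\sqrt{2/r}\le2\pi\sqrt r$. Hence $R\ge K^3/(32\pi^2)$, and (A.6) completes the proof. ∎

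## D Limitations and Future Directions

The margin bound is sharp in its dependence on $K$, but we have not optimized its constant. We do not know whether the regular polygon is exactly the worst KKT point. The exponent of the worst global alignment is also undetermined: our bounds place it between $1/4$ and $1$. Finally, the examples use symmetric initializations, so they do not decide whether gradient flow reaches neural collapse from almost every initialization.
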